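# A Note on the Conductance of Simulated Annealing for the Travelling Salesman Problem with Distances One and Two

Claude

*Autonomous unpublished manuscript*

The known finite time bounds for Simulated Annealing on the $m$-city travelling salesman problem use a conductance estimate that is exponentially small at every constant temperature $T$. We study the true worst-case conductance of the 2-opt chain when all distances are 1 or 2 and the edges of length 1 have average degree at most $D\ge 3$. It changes abruptly at $1/T=\ln(m/\sqrt D)+O(1)$. At higher temperatures its inverse is $\Theta(me^{1/T}+De^{2/T})$, which is $O(m^2)$ there. At lower temperatures its inverse is $(1+e^{1/T}/m)^{\Theta(m)}$. As a consequence, a logarithmic cooling schedule started from a random tour stays close to equilibrium throughout the first range, which it traverses in polynomial time.

## 1 Introduction

Simulated Annealing, due to KIRKPATRICK ET AL. [14], runs a Metropolis chain while the temperature is lowered. HAJEK [13] characterized the cooling schedules that reach the global minima in the limit. What happens in finite time depends on how quickly the chain relaxes at each temperature it passes. We examine this for the travelling salesman problem.

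There are $m\ge5$ cities with symmetric distances $d_{ij}\in[1,2]$. Let $\Omega$ be the set of tours and $c(x)$ the length of a tour $x$. A 2-opt move deletes two disjoint edges and reconnects the two pieces in the other possible way, so every tour has $m(m-3)/2$ neighbors. At temperature $T$ the chain moves from $x$ to a neighbor $y$ with probability

$$p_{xy}=\frac{1}{m(m-3)}\min\{1,e^{(c(x)-c(y))/T}\},$$

and it stays at $x$ with the remaining probability, which is at least $1/2$. We write

$$w=e^{1/T},\qquad a_{ij}=e^{(2-d_{ij})/T}\in[1,w],\qquad \bar a=\binom m2^{-1}\sum_{i<j}a_{ij}.$$

The stationary distribution is $\pi_x\propto\prod_{e\in x}a_e$. The conductance and the spectral gap are

$$\Phi=\min_{0<\pi(A)\le1/2}\frac{\sum_{x\in A,\,y\notin A}\pi_xp_{xy}}{\pi(A)},\qquad \lambda=\min_{f\ \text{nonconstant}}\frac{\mathcal E(f)}{\mathrm{Var}_\pi(f)},$$

where $\mathcal E(f)=\frac12\sum_{x,y}\pi_xp_{xy}(f(x)-f(y))^2$. Indicator functions show that $\lambda\le2\Phi$.

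NOLTE and SCHRADER [17] derive finite time bounds from a comparison with infinite temperature,

$$\Phi(T)\ \ge\ \Phi(\infty)\,e^{-c_{\max}/T},\tag{1}$$

where $c_{\max}$ is the maximal cost. They apply these bounds to the 2-opt chain with distances in $\{1,2\}$. Since $c_{\max}\ge m$, the estimate (1) is polynomial only for $T=\Omega(m/\ln m)$, and their schedule $T_t=\gamma/\ln t$ has $\gamma$ of order $m$. The mixing bound of MANTHEY and VAN RHIJN [16] is also exponential in $m/T$. Some loss is unavoidable, as SASAKI [19] gave travelling salesman instances on which the Metropolis chain needs exponential time.

Positive results are known in neighboring settings. DYER ET AL. [8] sample Hamiltonian cycles of dense graphs by way of 2-factors. KLEER ET AL. [15] prove rapid mixing of a switch chain on the Hamiltonian cycles of dense monotone graphs. BARVINOK [1] estimates the partition function at constant temperature within a factor $m^{O(\ln m)}$. These results do not bound the conductance of the chain above.

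We ask at which temperature the 2-opt chain really slows down, and by how much. Consider distances in $\{1,2\}$ such that the edges of length 1 have average degree at most $D$, where $3\le D<m$. For large $m$ and suitable constants $c_1,c_2$ we show that the worst case is

$$\frac1\Phi=\begin{cases}\Theta(mw+Dw^2)&\text{if } Dw^2\le c_1m^2,\\[2pt] (1+w/m)^{\Theta(m)}&\text{if } Dw^2\ge c_2m^2.\end{cases}$$

Thus the chain relaxes within $O(m^2)$ steps down to a temperature of about $1/\ln(m/\sqrt D)$. When $1/T$ grows by a further constant, it can need $e^{\Omega(m/\sqrt D)}$ steps. The upper bounds come from a theorem for arbitrary distances in $[1,2]$.

It follows that a logarithmic schedule with $\gamma=2$, slowed by a factor $O(m^2)$, tracks the stationary distribution throughout the fast range. If the edges of length 1 form a $D$-regular graph, this schedule finds a tour of length $m+O(m/\sqrt D)$ in polynomial time.

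## 2 Conductance Bounds

We begin with the bounds that hold for every instance.

**Theorem 1** *For all symmetric distances in $[1,2]$ and all temperatures, the 2-opt chain satisfies:*

*(a) if $w\bar a\le2^{-14}m$, then $1/\lambda\le2^{24}\,m\,w\,\bar a$;*

*(b) in every case, $1/\lambda\le368\,m^2w\,(1+w/m)^{7m}$.*

The proof cuts the tour at random edges, in the manner of the EDWARDS and SOKAL coupling [9]. Given the pieces, all ways of joining them are equally likely, and 2-opt moves mix these quickly (Lemma 2). The distribution of the pieces is handled by a Bochner identity when there are many of them (Lemmas 3 and 4). This technique is taken from BOUDOU ET AL. [3]. The condition we verify is that of CHEN ET AL. [5, Theorem 1.9], who apply it to matchings among other models. A separate estimate disposes of the configurations with few pieces (Lemma 5).

*Proof:* Give every city two *ports*. A *link* is a pair of ports of different cities, and it inherits the weight $a_e$ of these cities. Put $u_e=a_e-1$. A tour can be written in $2^m$ ways as a set of $m$ links using each port once. We draw a tour from $\pi$, choose one of these representations uniformly, and call it $x$. Functions on $\Omega$ are regarded as functions of $x$.

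Now cut each link $e\in x$ independently with probability $1/a_e$. Let $F$ be the set of uncut links and $N=m-|F|$ the number of cuts. The joint distribution is

$$\mathbf P(x,F)\ \propto\ \prod_{e\in F}u_e\qquad(F\subseteq x).\tag{2}$$

If $N\ge1$, then $F$ divides the cities into $N$ paths. Each path has two free ports, and a single city counts as a path. By (2), given $F$, the tour $x$ is uniform among the $2^{N-1}(N-1)!$ completions of $F$.

Let $\Lambda(F)$ be the set of links between free ports of different paths. Two distinct links $e,e'\in\Lambda(F)$ are *compatible* if $F+e+e'$ is again a system of paths. Counting completions gives

$$\mathbf P(e\in x\mid F)=\frac1{2(N-1)},\qquad \mathbf P(e,e'\in x\mid F)=\frac1{4(N-1)(N-2)}\tag{3}$$

for $e\in\Lambda(F)$ and for compatible $e,e'$, respectively. If $N\ge3$, any two links of $x\setminus F$ are compatible.

Fix $f:\Omega\to\mathbb R$ and define

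$$g(F)=\mathbf E[f\mid F],\qquad M_n=\mathbf E[f^2;\,N=n],\qquad V_n=\mathbf E[(f-g(F))^2;\,N=n].$$

Note that $V_0=V_1=0$.

**Lemma 2** $\ \sum_n nV_n\le92\,m^2\,\mathcal E(f)$.

*Proof:* Condition on $F$ with $N=k+1\ge2$. Fix one path and its direction. The order and the directions of the other paths form a uniform signed permutation of $k$ entries. For $i\le j$ let $[i,j]$ reverse the entries in positions $i,\dots,j$ and change their signs. These operations correspond to the pairs $\{e,e'\}$ of cut links. Such an operation is the 2-opt move at $e,e'$, unless $e$ and $e'$ meet at a city, in which case the underlying tour does not change.

For an operation $\sigma$ put $|\sigma|^2=\mathbf E[(f(\sigma x)-f(x))^2\mid F]$. Then $|\sigma\sigma'|\le|\sigma|+|\sigma'|$ and $|\sigma^{-1}|=|\sigma|$. Let $R=\sum_{i\le j}|[i,j]|^2$.

Let $\mu_{ij}$ take out the entry in position $i$, change its sign and reinsert it in position $j$. For $i<j$ this is $[i,j]$ followed by $[i,j-1]$. Moreover $\mu_{ji}=\mu_{ij}^{-1}$ and $\mu_{ii}=[i,i]$. Hence $\sum_{i,j}|\mu_{ij}|^2\le9R$. Performing $\mu_{ij},\mu_{jl},\mu_{li}$ in turn gives $[i,i]$. Averaging over $j$ and $l$ yields

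$$\sum_i|[i,i]|^2\le\frac9k\sum_{i,j}|\mu_{ij}|^2\le\frac{81R}k.$$

By the Poincaré inequality on the discrete cube, the mean variance of $f$ given the unsigned order is at most one quarter of the left side.

Let $\bar f$ be the average of $f$ over the signs. The spectral gap of random transpositions (DIACONIS and SHAHSHAHANI [7]) states that

$$\mathrm{Var}(\bar f)\le\frac1{2k}\sum_{i<j}\mathbf E\big(\bar f\circ(ij)-\bar f\big)^2.$$

Up to signs, $(ij)$ is $[i,j]$ followed by $[i+1,j-1]$, where an empty interval means the identity. By Jensen's inequality the sum is at most $4R$. Altogether $\mathrm{Var}(f\mid F)\le23R/k\le46R/N$.

We multiply by $N$ and take expectations. Suppose that the move at $e,e'$ turns $x$ into $y$. Both links are cut with probability $1/(a_ea_{e'})$, and

$$\frac{\pi_x}{a_ea_{e'}}\le\min\{\pi_x,\pi_y\}=m(m-3)\pi_xp_{xy},$$

because all weights are at least 1. Therefore $\mathbf E R\le2m^2\mathcal E(f)$. $\square$

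The next lemma contains all that we need to know about the ban on subtours.

**Lemma 3** *Let $F$ have $N\ge3$ paths and let $z:\Lambda(F)\to\mathbb R$. Let $Q(z)$ be the sum of $z_ez_{e'}$ over all ordered compatible pairs. Then*

$$Q(z)\le\Big(1-\frac2N\Big)\Big(\sum_ez_e\Big)^2+2\sum_ez_e^2.$$

*Proof:* Let $\bar e$ join the two other free ports of the two paths joined by $e$. Distinct links $e,e'$ are incompatible exactly if they share a port or $e'=\bar e$. Put $S=\sum_ez_e$, and let $S_v$ be the sum of $z_e$ over the links at the free port $v$. Then

$$Q(z)=S^2-\sum_vS_v^2+\sum_ez_e^2-\sum_ez_ez_{\bar e}.$$

The $2N$ numbers $S_v$ add up to $2S$, so $\sum_vS_v^2\ge2S^2/N$. Finally $|\sum_ez_ez_{\bar e}|\le\sum_ez_e^2$. $\square$

We now give less weight to configurations with few cuts. For a real number $K\ge2w$ let

$$\psi(0)=0,\qquad\psi(n)=\prod_{j=n}^{m-1}\min\{1,j/K\}\quad(1\le n\le m).$$

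**Lemma 4** *If $\mathbf E[f\,\psi(N)]=0$, then $\sum_n\psi(n)M_n\le4w\sum_n\psi(n)V_n$.*

*Proof:* Put $\nu(F)=\mathbf P(F)\psi(N)$. The support of $\nu$ is closed under taking subsets. For $F$ in the support and $e\in\Lambda(F)$ we have

$$b_e(F):=\frac{\nu(F+e)}{\nu(F)}=\frac{u_e}{2\max\{N-1,K\}}.$$

For a function $h$ on the support write $\nabla_eh(F)=h(F+e)-h(F)$. Terms of weight zero are omitted throughout. Define $\mathcal Lh=h^+-h^-$, where

$$h^+(F)=\sum_{e\in\Lambda(F)}b_e(F)\nabla_eh(F),\qquad h^-(F)=\sum_{e\in F}\nabla_eh(F-e).$$

Then $\mathcal L$ generates an irreducible process that is reversible for $\nu$. In $L^2(\nu)$ its Dirichlet form is

$$\mathcal D(h)=-\langle h,\mathcal Lh\rangle=\sum_F\nu(F)\sum_eb_e(F)(\nabla_eh(F))^2.$$

(i) *The spectral gap of $\mathcal L$ is at least $1/2$.* Let $\sum'$ denote summation over all $F$ and all ordered compatible pairs $(e,e')$, with weight $\nu(F+e+e')$. Abbreviate $\alpha=\nabla_eh(F)$, $\alpha'=\nabla_{e'}h(F)$ and $\beta=\nabla_e\nabla_{e'}h(F)$. Since $\nabla_eh(F+e')=\alpha+\beta$, expanding the products gives

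$$\|h^-\|^2=\mathcal D(h)+{\sum}'(\alpha+\beta)(\alpha'+\beta),$$

$$2\langle h^+,h^-\rangle={\sum}'\big[(\alpha+\beta)\alpha'+(\alpha'+\beta)\alpha\big].$$

Consequently

$$\|\mathcal Lh\|^2=\mathcal D(h)+{\sum}'\beta^2+\Big(\|h^+\|^2-{\sum}'\alpha\alpha'\Big).\tag{4}$$

A set $F$ with $N\le2$ has no compatible pairs, so its contribution to the bracket is nonnegative. For $N\ge3$ put $z_e=b_e(F)\nabla_eh(F)$ and

$$\theta=\frac{\max\{N-1,K\}}{\max\{N-2,K\}}\le\frac{N-1}{N-2}.$$

Then $\nu(F+e+e')=\theta\, b_eb_{e'}\nu(F)$ for compatible pairs. By Lemma 3 the contribution of $F$ is

$$\nu(F)\Big[\Big(\sum_ez_e\Big)^2-\theta Q(z)\Big]\ge-2\theta\,\nu(F)\sum_ez_e^2\ge-\frac12\nu(F)\sum_eb_e(\nabla_eh)^2,$$

where we used $2\theta b_e\le u_e/K\le1/2$. So (4) gives $\|\mathcal Lh\|^2\ge\frac12\mathcal D(h)$. Applying this to an eigenfunction proves the claim.

(ii) *We have $\mathcal D(g)\le2(w-1)\sum_n\psi(n)V_n$.* Condition on $F$ with $N\ge2$, and put $q=1/(2(N-1))$. For $e\in\Lambda(F)$ let $z_e=\mathbf E[f\mid F,\,e\in x]-g(F)$. This equals $\nabla_eg(F)$ whenever $u_e>0$.

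The covariance of $f$ and $1_{e\in x}$ is $qz_e$. These indicators add up to the constant $N$, so $\sum_ez_e=0$. The variable $Y=\sum_ez_e1_{e\in x}$ satisfies

$$\mathrm{Cov}(f,Y\mid F)=q\sum_ez_e^2,\qquad\mathbf E[Y^2\mid F]\le2q\sum_ez_e^2.$$

For $N=2$ the inequality holds because $Y$ has at most two nonzero terms. For $N\ge3$ it follows from Lemma 3, since by (3) its left side is $q\sum_ez_e^2+qQ(z)/(2(N-2))$. The Cauchy–Schwarz inequality now gives $q\sum_ez_e^2\le2\,\mathrm{Var}(f\mid F)$. As $b_e\le(w-1)q$, the claim follows.

By assumption $g$ has mean zero under $\nu$, so $\|g\|^2\le2\mathcal D(g)$ by (i). The lemma follows from (ii) and the identity $\sum_n\psi(n)M_n=\sum_n\psi(n)V_n+\|g\|^2$. $\square$

It remains to recover the configurations that $\psi$ has suppressed. This is where the mean weight $\bar a$ enters.

**Lemma 5** *If $w\le m/16$ and $0\le n\le2^{-13}m/\bar a$, then*

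$$M_n\le\frac12M_{n+1}+\frac{4w}m(n+1)V_{n+1}.$$

*Proof:* Put $u_{ii}=0$, and call a city $i$ *light* if $\sum_ju_{ij}\le16m\bar a$. At most $m/16$ cities are not light. Define the *load* $\ell_F(i)$ as the sum of $u_{ij}$ over all free ports of $F$ at light cities, where $j$ is the city of the port.

If $F$ has $n$ cuts, then $\sum_i\ell_F(i)\le32nm\bar a$. So at most $m/16$ cities have a load above $512n\bar a$. Call $e\in F$ *removable* if both its cities are light and have load at most $512n\bar a$. Every city meets at most two links, so at least $m-n-m/4\ge m/2$ links are removable.

For $F'\subseteq x$ with $n+1$ cuts, let $W(x,F')$ be the sum of $u_e$ over those $e\in x\setminus F'$ that are removable in $F'+e$. By (2) we have $\mathbf P(x,F'+e)=u_e\mathbf P(x,F')$, and hence

$$\frac m2M_n\le\mathbf E[f^2W;\,N=n+1].\tag{5}$$

Clearly $W\le(n+1)w$. We claim that

$$\mathbf E[W\mid F']\le\sigma:=512n\bar a+w.$$

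For $n=0$ this is immediate. Let $n\ge1$. If $e$ is removable in $F'+e$, then both its cities are light and have load at most $\sigma$ in $F'$. So at each of the $2(n+1)$ free ports of $F'$, the values $u_e$ of such links add up to at most $\sigma$. Their total is at most $(n+1)\sigma$. By (3) each of them lies in $x$ with probability $1/(2n)$, which proves the claim.

Inserting $f^2\le2g^2+2(f-g)^2$ into (5) gives

$$\frac m2M_n\le2\sigma M_{n+1}+2w(n+1)V_{n+1}.$$

The lemma follows because $\sigma\le m/8$. $\square$

We can now finish the proof of Theorem 1. In both parts we choose $K$ and then subtract a constant from $f$ so that Lemma 4 applies.

For (a) take $K=2^{-13}m/\bar a\ge2w$. Summing Lemma 5 over $n<K$ gives

$$\sum_{n<K}M_n\le M_{\lceil K\rceil}+\frac{8w}m\sum_nnV_n.$$

We have $\psi(n)=1$ for $n\ge K$, and $\psi(n)\le n/K$ for all $n$. Lemmas 4 and 2 therefore yield

$$\mathrm{Var}_\pi(f)\le2\sum_n\psi(n)M_n+\frac{8w}m\sum_nnV_n\le\frac{16w}K\sum_nnV_n\le2^{24}mw\bar a\,\mathcal E(f).$$

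For (b) take $K=2w$. With $k=\min\{m-1,\lfloor K\rfloor\}$ we have, for all $n\ge1$,

$$\frac1{\psi(n)}\le\frac{K^k}{k!}\le\binom mk\Big(\frac{eK}m\Big)^k\le\Big(1+\frac{eK}m\Big)^m\le\Big(1+\frac wm\Big)^{6m}.$$

Equation (2) gives $mM_0\le wM_1$. Hence $\mathrm{Var}_\pi(f)\le(1+w/m)^{7m}\sum_n\psi(n)M_n$, and Lemmas 4 and 2 complete the proof. $\square$

Theorem 1 can be inserted into the recursion of [17] for the inhomogeneous chain. Let $P(t)$ be the distribution after $t$ steps, and let $\pi(t)$ be the stationary distribution at the temperature $T_t$ of step $t$.

**Corollary 6** *Let the distances lie in $[1,2]$, let $0<\epsilon\le1$, and put $L=2^{26}m^2/\epsilon$. Start from a uniformly random tour and cool with $T_t=2/\ln(1+t/L)$. Then*

$$\sum_x|P(t)_x-\pi(t)_x|\le\epsilon$$

*at every time $t$ at which $w\bar a\le2^{-14}m$.*

*Proof:* The sum is at most $y_t=\big(\sum_x(P(t)_x-\pi(t)_x)^2/\pi(t)_x\big)^{1/2}$. With $T_0=\infty$ we have $y_0=0$. Since $w\bar a$ increases with $t$, we may prove $y_t\le\epsilon$ by induction.

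All costs lie in $[m,2m]$, and $1/T_{t+1}-1/T_t\le1/(2(L+t))$. Hence

$$\Big|\frac{\pi(t)_x}{\pi(t+1)_x}-1\Big|\le\delta:=\frac m{L+t}.$$

By Theorem 1(a) and $\bar a\le w$, the gap at time $t+1$ satisfies

$$\lambda\ge\frac{2^{-24}L}{m(L+t+1)}\ge\frac{2\delta}\epsilon.$$

The transition matrix has no negative eigenvalues. So the triangle inequality gives

$$y_{t+1}\le(1-\lambda)\big((1+\delta)y_t+\delta\big)\le(1-\lambda)(\epsilon+2\delta)\le\epsilon.\qquad\square$$

We now turn to distances in $\{1,2\}$. An instance is given by the graph $G$ of its edges of length 1, which have weight $w$. All other edges have weight 1. Let $\Phi^*(m,D,T)$ be the least conductance among the instances in which $G$ has average degree at most $D$.

**Theorem 7** *There are constants $c_1,c_2>0$ such that, for all sufficiently large $m$, all integers $3\le D<m$ and all $T>0$:*

*(a) if $Dw^2\le c_1m^2$, then $1/\Phi^*=\Theta(mw+Dw^2)$;*

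*(b) if $Dw^2\ge c_2m^2$, then $\ln(1/\Phi^*)=\Theta\big(m\ln(1+w/m)\big)$.*

*The implied constants are absolute. The same holds for the spectral gap in place of the conductance, and for the maximum degree in place of the average degree.*

*Proof:* We have $mw\bar a\le mw+2Dw^2$. In case (a) this is at most $2^{-14}m^2$ if $c_1$ is small, and Theorem 1(a) applies. In case (b) we take $c_2\ge1$, so that $\sqrt m\le w\le(1+w/m)^m$. The factor $368m^2w$ in Theorem 1(b) is then absorbed in the exponent. Since $\lambda\le2\Phi$, it remains to find graphs of maximum degree at most $D$ with small conductance.

We take $G$ to be the disjoint union of a graph $H$ on $s$ vertices and a graph $B$ on $m-s$ vertices. The graph $B$ consists of $r=\lceil m/D\rceil\le2m/D$ disjoint, possibly empty cliques of size at most $D$. It keeps edges of length 2 rare, which makes it costly to break up a path in $H$.

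For $1\le p\le s$ consider the instance formed by $B$ and $p$ isolated vertices. Let $Z_p$ be the total weight $\sum_x\prod_{e\in x}a_e$ of its tours, and let $\mathbf E_p$ denote expectation under (2) for this instance. We claim that

$$\frac{Z_{p+1}}{Z_p}=\mathbf E_pN\le2p+4r+\frac{8rm}{w-1}.\tag{6}$$

The equality holds because inserting an isolated vertex into an edge $e$ divides the weight of the tour by $a_e$.

For the inequality, note that $F$ uses only edges of $B$. If $N_j$ of its paths lie in the $j$-th clique, then $\sum_jN_j=N-p$, and $\Lambda(F)$ contains $\sum_j2N_j(N_j-1)$ links of weight $w$. For $N\ge2p+4r$ this number is at least $N^2/(4r)$, by convexity. A link of $x$ is $u_e$ times as likely to be kept as to be cut. So by (3),

$$m\ge\mathbf E_p|F|=\mathbf E_p\sum_{e\in x\setminus F}u_e\ge\frac{w-1}{8r}\,\mathbf E_p[N;\,N\ge2p+4r].$$

This proves (6).

(a) Let $H$ be a single edge $e$, and let $A$ be the set of tours containing $e$. A move that deletes $e$ and $e'$ is accepted with probability $1/(wa_{e'})$. Given $A$, contracting $e$ yields the stationary distribution of the instance with $p=1$. The stationary flow out of $A$ is therefore at most $\pi(A)\,\mathbf E_1N/(wm(m-3))$.

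A tour outside $A$ has at most two neighbors in $A$, so the same flow is at most $2(1-\pi(A))/(m(m-3))$. Either $A$ or its complement has probability at most $1/2$. Hence

$$\Phi\le\frac{\max\{\mathbf E_1N/w,\ 2\}}{m(m-3)}.$$

Here $w\le m$ and $\tau:=mw+Dw^2\le2m^2$. We have $\mathbf E_1N\le m$. We also have $\mathbf E_1N\le44m^2/(Dw)$, by (6) if $w\ge2$ and trivially otherwise. So $\mathbf E_1N/w\le88m^2/\tau$, and $\Phi=O(1/\tau)$.

(b) We build a graph $H$ with two maximum linear forests that are separated by a high barrier. (A linear forest is a union of vertex-disjoint paths.) The use of forced edges and short subtours as constraints is familiar from hardness reductions such as that of PAPADIMITRIOU and YANNAKAKIS [18].

By BOLLOBÁS [2] there is a constant $\kappa>0$ such that, for every large even $k$, some cubic graph $\Gamma$ on $k$ vertices has at least $\kappa|U|$ edges leaving each vertex set $U$ with $|U|\le k/2$. From $\Gamma$ we construct $H$ as follows.

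* Replace each vertex $v$ by a *ring*, a cycle on $\mathbb Z_{18}$. Its edge $\{i,i+1\}$ is red for even $i$ and blue for odd $i$. The edges $\{3j,3j+1\}$ are its *gates*, three red and three blue.
* Attach a new vertex of degree one to each ring vertex $3j+2$.
* For each ordered pair $(v,v')$ of adjacent vertices of $\Gamma$, take a red gate of $v$ and a blue gate of $v'$, using every gate once. Join their ends by two paths of length two through new vertices, so that the two gates become opposite edges of a hexagon.

Every ring vertex has exactly one edge outside its ring, called its *spoke*. The graph $H$ has $s=30k$ vertices, $36k$ edges and maximum degree 3.

Let $J_{\rm red}$ consist of all spokes and all red edges. A cycle in $J_{\rm red}$ would have to avoid the vertices $3j+2$. It would thus be one of the hexagons, but these contain a blue edge. So $J_{\rm red}$ is a linear forest. It is a maximum one, since every vertex $y$ has degree $\min\{2,\deg_Hy\}$ in it. The same holds for the analogous set $J_{\rm blue}$.

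Let $J\subseteq H$ be a linear forest with $j$ edges fewer than the maximum. Its degrees fall short of $\min\{2,\deg_Hy\}$ by $2j$ in total. Call $v$ *red* if $J$ contains all spokes and all red edges of its ring, and define *blue* likewise. If $v$ is neither, then a vertex of its ring has degree below 2, or one of its spokes is missing. A missing spoke accounts for one unit of the shortfall at its outer end. Hence at most $2j$ vertices of $\Gamma$ are uncolored. Moreover, no red vertex is adjacent to a blue one, because $J$ contains no hexagon.

Every tour $x$ defines such a forest $J=x\cap H$. The events "more than $k/2$ vertices are red" and "more than $k/2$ vertices are blue" are disjoint, so one of them has probability at most $1/2$. Call it $A$. The two cases are alike, and we assume it is the first.

A move destroys at most two red vertices. So if $x\in A$ has a neighbor outside $A$, the set $U$ of its non-red vertices satisfies $k/4\le|U|\le k/2$. At least $\kappa|U|/3$ vertices of $U$ have a red neighbor and are therefore uncolored. Thus $j\ge\eta k$, where $\eta=\kappa/24$.

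Now let $J$ be a linear forest with $p=s-|J|$ paths, single vertices included. Contracting these paths shows that the tours with $x\cap H=J$ have total weight at most $2^sw^{s-p}Z_p$. If $J$ is maximum, their weight is at least $w^{s-p}Z_p$. By (6), raising $p$ by one multiplies $w^{s-p}Z_p$ by at most

$$\rho=\frac1w\Big(2s+4r+\frac{8rm}{w-1}\Big).$$

There are at most $2^{36k}$ forests, and $A$ contains all tours with $x\cap H=J_{\rm red}$. If $\rho\le1$, it follows that

$$\Phi\le2^{66k}\rho^{\eta k}.\tag{7}$$

Fix $\zeta\in(0,1)$ with $2^{66}\zeta^\eta\le1/2$, and put $\xi=w/m$. Let $k$ be the largest even number with $30k\le\frac\zeta8\min\{w,m\}$. Since $w\ge\sqrt m$ and $m$ is large, $k$ is large and of order $\min\{w,m\}$. We have $2s/w\le\frac\zeta2(1+\xi)^{-1/2}$. The other two terms of $\rho$ add up to at most

$$\frac8{D\xi}+\frac{32}{D\xi^2}\le60\,c_2^{-1/4}(1+\xi)^{-1/2}.$$

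Here we used $D\xi^2\ge c_2$ if $\xi\le1$, and $D\sqrt\xi\ge(D\xi^2)^{1/4}\ge c_2^{1/4}$ if $\xi\ge1$. For large $c_2$ we obtain $\rho\le\zeta(1+\xi)^{-1/2}$, and (7) becomes

$$\Phi\le2^{-k}(1+\xi)^{-\eta k/2}.$$

The first factor gives the claim for $w\le m$, and the second gives it for $w\ge m$. $\square$

The end of the fast range is already cold enough to give good tours on regular graphs. The use of permanents for this purpose goes back to VISHNOI [20].

**Corollary 8** *There is a constant $C$ with the following property. Let $G$ be $D$-regular with $D\ge1$, and let $m$ be sufficiently large. Run the schedule of Corollary 6 from a uniformly random tour, and stop at the last time with $w\le2^{-15}m/\sqrt D$. This takes $O(m^4/(D\epsilon))$ steps. With probability at least $1-\epsilon-2^{-\sqrt m}$, the final tour has length at most $m+Cm/\sqrt D$.*

*Proof:* At the stopping time $w\bar a\le2^{-14}m$, and $u:=w-1$ is of order $m/\sqrt D$. The number of steps is at most $Lw^2$. By Corollary 6 it suffices to consider a tour drawn from $\pi$. Edges of length 2 are always cut, so $c(x)\le m+N$.

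We now give the tour a random direction instead of ports. Let $L_n$ be the number of ways to cover $G$ by $n$ disjoint directed paths. As in (2), there is a normalizing constant $Z$ with

$$\mathbf P(N=n)=u^{m-n}(n-1)!\,L_n/Z\qquad(n\ge1).$$

Put $\Delta=(D!)^{1/D}$, so that $D/e\le\Delta\le(D/e)(eD)^{1/D}$. By BREGMAN's theorem [4], a 0-1 matrix of order $k$ with row sums at most $D$ has permanent at most $\Delta^k$. Choosing the first and the last vertices of the paths therefore gives $L_n\le\binom mn^2\Delta^{m-n}$.

By the theorem of EGORYCHEV [10] and FALIKMAN [11], the adjacency matrix of $G$ has permanent at least $D^mm!/m^m\ge(D/e)^m$. Deleting one specified arc from each cycle maps the permutations it counts injectively to path covers. Since $u^{-n}(n-1)!\ge e^{-u}/m$ for $1\le n\le m$, we get $Z\ge(uD/e)^me^{-u}/m$. Hence

$$\mathbf P(N=n)\le m\,e^u(eD)^{m/D}\Big(\frac{e^2m^2}{nuD}\Big)^n.$$

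The factor in front is $e^{O(m/\sqrt D)}$, and $m^2/(uD)=O(m/\sqrt D)$. For large $C$ this gives $\mathbf P(N>Cm/\sqrt D)\le2^{-m/\sqrt D}\le2^{-\sqrt m}$. $\square$

## 3 Concluding remarks

For distances 1 and 2, the exponent in (1) has the right worst-case order once $1/T\ge(1+\epsilon)\ln m$ for a fixed $\epsilon>0$. At constant temperature the true inverse conductance is only linear in $m$. Between these regimes the worst case changes from polynomial to superpolynomial within a window of bounded width in $1/T$. The position of this window moves from $\frac12\ln m$ for dense graphs to $\ln m$ for sparse ones. We have not determined the behaviour inside the window, and our constants are far too large for practical use. By rescaling the temperature, Theorem 1 applies to symmetric distances in any interval.

The error $O(m/\sqrt D)$ in Corollary 8 has the order obtained by FEIGE ET AL. [12] with a special-purpose construction. Path covers of regular graphs with fewer paths have since been found by CHRISTOPH ET AL. [6]. The point of the corollary is that plain Simulated Annealing reaches this order without using any structure of the graph.

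Theorem 7(b) concerns the conductance, and hence mixing from the worst initial tour. It is not a lower bound on the time needed to find an optimal tour. In the fast range, Theorem 1(a) and the standard estimate by $\lambda^{-1}\ln(1/\min_x\pi_x)$ give a mixing time of $O(m^2w\bar a\ln m)$. We do not know whether one factor $m$ can be removed.
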